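# Certified tomography of matrix product states from local data at any correlation length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cramer *et al.* proposed to reconstruct a spin chain from the reduced states of neighbouring sites and to certify the estimate with a parent Hamiltonian. Their reconstruction has no convergence proof, and the standard certificates require measurements on blocks longer than the correlation length, at a cost exponential in that length. Here we show that every matrix product state, after an inverse-polynomially small random perturbation of its tensors, can be reconstructed from local data and certified in polynomial time. The certificate assumes nothing about the state in the laboratory. It rests on a new bound for the gap of parent Hamiltonians, polynomial in the smallest nonzero eigenvalue of the single-site reductions, which requires neither translation invariance nor a short correlation length. Without the perturbation, reconstruction is NP-hard under randomized reductions even when a local witness is supplied, and deciding whether a witness exists is intractable as well.

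## I. Introduction

A matrix product state (MPS) of $N$ sites and bond dimension $D$ has polynomially many parameters [1, 2], so one may hope to determine it with polynomial effort. Cramer *et al.* [3] gave two schemes for this. The first applies a sequence of entangling gates along the chain. The second uses only the reduced states of short blocks, and has been carried out with trapped ions [4]. It fits an MPS to the data and then bounds the fidelity by the energy of a local Hamiltonian whose ground state is the estimate.

Two questions about the second scheme were left unresolved in Ref. [3]. One is whether the fit can be found in polynomial time, for which the evidence was numerical. The other is how widely a useful witness Hamiltonian exists. A generic MPS is the unique ground state of its parent Hamiltonian, but the scheme is efficient only if the gap is provably at least inverse polynomial.

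The classic gap estimates [1, 5], like the one in Ref. [3], take effect after sites have been merged into blocks longer than the correlation length. Later work treats random tensors of large dimension [6], nearly isometric tensors [7] and ergodically disordered chains [8]. Linear inversion reconstructs a state from well-conditioned local data [9, 10], but its error bounds presuppose that the state is close to a matrix product form. Any state determined by its reductions is determined with some power-law stability, with constants that depend on the state [11]. Every pure state can be certified by adaptive single-qubit measurements [12], but that test uses the joint outcomes of the whole chain.

In this work we answer both questions, in the worst case and in the smoothed setting of Spielman and Teng [13]. In the worst case both tasks are intractable. After a small random perturbation of an arbitrary MPS, both take polynomial time. This holds even when the perturbed state is almost a GHZ state, with correlations across the entire chain.

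## II. Results

We consider $N\ge2$ sites of dimension $d$. A site may be a block of physical qudits. Blocks of $2\lceil\log_2D\rceil$ qubits give $d\ge D^2$ while keeping $d$ polynomial in $D$.

The laboratory supplies independent copies of an arbitrary state $\varrho$. The data are Hermitian estimates $\sigma_{i,i+1}$ with

$$\|\sigma_{i,i+1}-\varrho_{i,i+1}\|_1\le\delta. \tag{1}$$

Nonadaptive single-qudit measurements on $\mathrm{poly}(d,1/\delta)\log(N/p)$ copies provide such data with probability $1-p$. Running times count arithmetic operations, and $0<\epsilon,p<1$ throughout.

### A. Certification of an estimate

Let $|\psi\rangle$ be a pure state with reductions $\rho_i$, $\rho_{i,i+1}$, and so on. Write $D_i$ for its Schmidt rank between sites $i$ and $i+1$, with $D_0=D_N=1$. The rank of $\rho_i$ is at most $D_{i-1}D_i$. We call $\psi$ **$\lambda$-injective** if every $\rho_i$ has exactly this rank and all its nonzero eigenvalues are at least $\lambda$. This is the usual injectivity condition [2] made quantitative, and it is easily checked from the tensors.

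The parent Hamiltonian is $H_\psi=\sum_ih_i$, where $h_i$ projects onto the kernel of $\rho_{i,i+1}$.

**Theorem 1.** *If $\psi$ is $\lambda$-injective, then $H_\psi\ge\Delta(1-|\psi\rangle\langle\psi|)$ with*

$$\Delta=\max\Big\{\frac{\lambda^2}{2N},\ \frac1{m^2}\Big\}, \tag{2}$$

*where $m=O(\lambda^{-4}\log(2/\lambda))$ is the least positive integer with $m\ge16(1+\ln m)/\lambda^4$.*

The second bound is independent of $N$, $D$ and $d$. As in Ref. [3], any $\lambda$-injective estimate $\psi$ therefore comes with the certificate

$$\langle\psi|\varrho|\psi\rangle\ge1-\frac1\Delta\sum_i\big(\mathrm{tr}[h_i\sigma_{i,i+1}]+\delta\big), \tag{3}$$

which holds for every $\varrho$ satisfying (1).

The proof places a low-energy state next to a copy of $\psi$ and exchanges their virtual bonds one at a time. Each exchange changes the joint state by an amount controlled by one term $h_i$. The exchanges are not unitary, so their norms might be expected to multiply along the chain. However, once both bonds of a site have been exchanged, the net operation on that site is an ordinary swap. Only the site at the moving front contributes to the norm. This is a quantum version of the canonical-path argument for classical Markov chains [14, 15].

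### B. An illustrative example

The phase of a GHZ state is invisible in its reductions. Consider instead the $n$-qubit state

$$|\psi_\theta\rangle\propto\sum_{s\in\{0,1\}^n}\theta^{w(s)}|s\rangle,\qquad0<\theta\le\tfrac12,$$

where $w(s)$ counts pairs of unequal neighbours. Its fidelity with the GHZ state is $(1+\theta^2)^{1-n}$, and its correlation length is of order $\theta^{-2}$.

Take $n$ even and group the qubits in pairs. The bulk tensor is $\mathrm{diag}(1,\theta,\theta,1)$, and the two environment vectors on either side have overlap $2\theta/(1+\theta^2)$. Hence $\lambda$ is of order $\theta^2$.

For $\theta^2=\epsilon/n$, the state has fidelity at least $1-\epsilon$ with the GHZ state, and its correlation length is of order $n/\epsilon$. Theorem 1 nevertheless certifies it from four-qubit reductions known to inverse-polynomial precision. The rare domain walls connect the two branches through a sequence of local moves, and so reveal their relative phase.

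### C. Efficient determination of the estimate

No iterative fit is needed. Every injective MPS obeys the operator identity

$$|\psi\rangle\langle\psi|=\rho_{1,2}\,\rho_2^{+}\,\rho_{2,3}\,\rho_3^{+}\cdots\rho_{N-1}^{+}\,\rho_{N-1,N}, \tag{4}$$

where $+$ denotes the inverse on the support. This has the form of the factorization of a classical Markov chain. The same ordered product appears in the recovery condition for the Belavkin–Staszewski entropy [16], and related maps have been used to learn Gibbs states [17].

The algorithm inserts the data into (4), draws a column of the resulting operator, compresses it to an MPS $\phi$, and evaluates (3) for $\phi$.

**Theorem 2.** *Let $\delta=\epsilon\lambda^5/(10^3N^3)$. The algorithm runs in time $\mathrm{poly}(N,d)$, and any fidelity bound it reports is correct whenever (1) holds. If the data are also within $\delta$, in trace norm, of the reductions of some $\lambda$-injective state, then with probability at least $3/4$ it returns an MPS with certified fidelity at least $1-\epsilon$.*

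The probability concerns only the classical post-processing, and can be amplified by repetition on the same data.

### D. Arbitrary matrix product states

We regard the tensor of site $i$ as a matrix $A_i$ from its two bond spaces to $\mathbb C^d$. Our main result places no condition on these matrices beyond a normalization.

**Theorem 3.** *Let $d\ge D^2$, and let $A_1,\dots,A_N$ be any tensors with bond dimensions at most $D$ and $\|A_i\|\le1$. Add to every entry an independent centred complex Gaussian of variance $\theta^2\le1$. With probability at least $1-p$, the resulting normalized state is $\lambda$-injective with*

$$\lambda=\frac1{D^2}\Big(\frac{p\,\theta}{4ND^3\sqrt d}\Big)^6. \tag{5}$$

*It can therefore be reconstructed and certified to fidelity $1-\epsilon$ from nearest-neighbour data, using $\mathrm{poly}(N,d,1/\theta,1/\epsilon,1/p)$ copies and time. For fixed bond and qudit dimensions, a polynomial bound also holds if the Gaussians are added to the single-qudit tensors before blocking.*

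The perturbation is drawn once and is the same for all copies, like a systematic error in the preparation. If we are free to design the perturbation, no randomness is needed.

**Corollary.** *Let $d\ge D^2$. Every normalized MPS of bond dimension $D$ is within distance $\epsilon$ of an efficiently computable MPS of bond dimension at most $D$ that is the unique ground state of its parent Hamiltonian, with gap at least $\epsilon^4/(512N^5D^6)$.*

### E. The unperturbed problem

The GHZ state shows that local data do not always suffice. One might still hope for an algorithm that succeeds whenever they do. Call $\sum_ig_i$ a *witness of gap $\Delta$* for $\psi$ if its terms act on neighbouring sites, satisfy $0\le g_i\le1$ and annihilate $\psi$, and if $\sum_ig_i\ge\Delta(1-|\psi\rangle\langle\psi|)$.

**Theorem 4.** *Fix $k\ge2$. There is a constant $c$ such that the following hold for MPS with $D^2\le d\le N^c$.*

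*(a) Suppose that a randomized polynomial-time algorithm, given the exact reductions of $\psi$ to all blocks of $k$ sites and a witness of gap $N^{-c}$, outputs with probability at least $1/2$ an MPS of fidelity at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.*

*(b) Given the tensors of $\psi$, it is NP-hard to distinguish the case in which an orthogonal state has the same $k$-site reductions from the case in which $\psi$ has a witness of gap $N^{-c}$.*

Thus, unless $\mathrm{NP}=\mathrm{RP}$, neither the thresholding iteration of Ref. [3] nor any replacement converges in polynomial time on all certifiable instances. Finding an MPS ground state from its Hamiltonian was already known to be hard [18]. Theorem 4 shows that it remains hard when the local data are given too. We hide the solution from the reductions of a history state, an idea used by Broadbent and Grilo for the consistency problem [19].

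## III. Discussion

For pure states of a chain, a long correlation length does not obstruct tomography from local data. Exact degeneracies can obstruct it, but an inverse-polynomial perturbation removes them. The data must be precise enough to resolve that perturbation. This is unavoidable, since a state very close to a GHZ state has nearly the same reductions as the GHZ state of opposite phase.

The corollary also applies outside tomography. Every state of a qubit chain that is approximated by an MPS of polynomial bond dimension is close to the unique ground state of a frustration-free Hamiltonian with range $O(\log N)$ and inverse-polynomial gap. No ancillas are needed.

The gap argument works on any graph (Lemma 1 below). For injective tensors of condition number $\kappa$, it gives a gap of at least $\kappa^{-O(w)}/\mathrm{poly}(N)$. Here $w=2$ for a ring, $w=O(\log N)$ for a tree, and $w=O(L)$ for a strip of width $L$.

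Several problems remain. The argument gives no polynomial bound on a square lattice, and we do not treat mixed states of extensive entropy. We replace the iteration of Ref. [3] and do not prove that it converges on perturbed instances. The hard instances have polynomially growing bond dimension, so the complexity of finding witnesses at fixed $D$ is left open. We have not optimized the exponents.

## IV. Methods

We write an MPS as

$$|\psi\rangle=(A_1\otimes\cdots\otimes A_N)\,|\Omega_1\rangle\cdots|\Omega_{N-1}\rangle,$$

where $|\Omega_i\rangle=\sum_a|a,a\rangle$ joins the right leg of site $i$ to the left leg of site $i+1$. With $A_{a..b}=A_a\otimes\cdots\otimes A_b$, the reductions are

$$\rho_{a..b}=A_{a..b}\Big(L_a\otimes\bigotimes_{i=a}^{b-1}|\Omega_i\rangle\langle\Omega_i|\otimes R_b\Big)A_{a..b}^\dagger. \tag{6}$$

Here $L_a$ and $R_b$ act on the two open legs. They are the transposed Gram matrices of the parts of the chain to the left and right, and $L_1=R_N=1$.

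If the bond dimensions equal the Schmidt ranks, all $L_a$ and $R_b$ are positive definite. For a $\lambda$-injective state, $A_i(L_i^{1/2}\otimes R_i^{1/2})$ is then injective, with singular values in $[\sqrt\lambda,1]$.

### A. The gap

We first work on a simple graph with edge set $E$ and no isolated vertices. Let $\psi\propto A\,\Omega$ be a unit vector, where $A=\bigotimes_xA_x$, $\Omega=\bigotimes_e\Omega_e$, and every $A_x$ is injective. Suppose that each $A_x$ has condition number at most $\kappa$ after composition with suitable invertible maps on its individual legs. These maps may be chosen separately for each vertex. For a $\lambda$-injective chain we may take $\kappa^2=1/\lambda$.

For $e=\{x,y\}$, let $h_e$ project onto the kernel of $\rho_{x,y}$. Injective maps on the other sites do not affect the support of $\rho_{x,y}$. That support therefore consists of all vectors $(A_x\otimes A_y)(\Omega_e\otimes u)$.

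The projectors onto the ranges of the $A_x$ commute with every $h_e$. In any joint eigenspace where one of these projectors vanishes, some $h_e$ equals the identity and the energy is at least one. It thus suffices to restrict each site to the range of $A_x$. We do so, making $A$ invertible.

**Lemma 1.** *Let $I=\{e_1,\dots,e_n\}\subseteq E$. Suppose that for every $j$ at most $w$ vertices have some but not all of their edges among $e_1,\dots,e_j$. Let $G_I$ be the common kernel of the $h_e$ with $e\in I$. Then every vector $v$ satisfies*

$$\mathrm{dist}(v,G_I)\le2\kappa^{2w}\sum_{e\in I}\|h_ev\|. \tag{7}$$

*If $I=E$, then*

$$\sum_eh_e\ge\frac{1-|\psi\rangle\langle\psi|}{2|E|\,\kappa^{4w}}. \tag{8}$$

**Proof.** Take two copies of the system. For $F\subseteq E$, let $S_F$ exchange both legs of every edge in $F$ between the copies, and put

$$T_F=(A\otimes A)\,S_F\,(A\otimes A)^{-1}.$$

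This operator is a tensor product over vertices. Its factor at $x$ is the identity if no edge of $x$ lies in $F$, and the physical swap if all of them do. In the remaining case its norm is at most $\kappa^2$. Indeed, an invertible map applied to the same leg in both copies commutes with $S_F$, so we may compute this factor with the well-conditioned version of $A_x$.

Writing $T_j=T_{\{e_1,\dots,e_j\}}$ and $T_0=1$, we obtain $\|T_j\|\le\kappa^{2w}$.

Both $A^{-1}(1-h_e)v$ and $A^{-1}\psi$ contain $\Omega_e$ as a tensor factor. Hence $T_{\{e\}}$ fixes $(1-h_e)v\otimes\psi$. Since $T_j-T_{j-1}=T_{j-1}(T_{\{e_j\}}-1)$, it follows that

$$(T_j-T_{j-1})(v\otimes\psi)=(T_j-T_{j-1})(h_{e_j}v\otimes\psi).$$

Summing over $j$ gives

$$\|T_I(v\otimes\psi)-v\otimes\psi\|\le2\kappa^{2w}\sum_{e\in I}\|h_ev\|. \tag{9}$$

After the exchange, the first copy carries $\Omega_e$ on every edge of $I$. Thus $T_I(v\otimes\psi)$ lies in $G_I$ tensored with the second copy, which proves (7).

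For $I=E$ we have $T_E(v\otimes\psi)=\psi\otimes v$. If $v\perp\psi$ is a unit vector, the left side of (9) equals $\sqrt2$. The Cauchy–Schwarz inequality then gives $2\le4\kappa^{4w}|E|\sum_e\langle v|h_e|v\rangle$, which is (8). ∎

**Proof of Theorem 1.** Ordering all bonds from left to right gives $w=1$. Equation (8) then yields the first bound, and shows that $\psi$ is the unique ground state.

For the second bound we use a weighted finite-size argument of the kind introduced by Knabe and by Gosset and Mozgunov [20, 21]. For $j,s\in\mathbb Z$, put

$$c_j=\max\{m-|j|,0\},\qquad B_s=\sum_{i=1}^{N-1}c_{i-s}h_i.$$

The bonds occurring in $B_s$ form an interval $I$, for which $w\le2$. The reciprocals of the nonzero weights sum to at most $2(1+\ln m)$. By (7) and Cauchy–Schwarz,

$$\mathrm{dist}(v,G_I)^2\le8\lambda^{-4}(1+\ln m)\langle v|B_s|v\rangle\le\frac m2\langle v|B_s|v\rangle.$$

Since $G_I=\ker B_s$, this gives $B_s^2\ge(2/m)B_s$. Using $\sum_jc_j=m^2$, we obtain

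$$\sum_sB_s^2\ge2mH_\psi. \tag{10}$$

Now let $a_r=\sum_jc_jc_{j+r}$. This is nonincreasing for $r\ge0$, because $c$ is a sum of indicator functions of concentric intervals. Also $a_1\le a_0\le m^3$ and $a_0-a_1=\frac12\sum_j(c_{j+1}-c_j)^2=m$. For $r\ge2$ the projectors $h_i$ and $h_{i+r}$ commute, so their product is positive. Consequently

$$\sum_sB_s^2=a_0H_\psi+\sum_{r\ge1}a_r\sum_i\{h_i,h_{i+r}\}\le a_1H_\psi^2+mH_\psi.$$

Together with (10), this gives $H_\psi^2\ge H_\psi/m^2$. ∎

### B. The reconstruction

By (6), $A_i^\dagger\rho_i^+A_i=L_i^{-1}\otimes R_i^{-1}$. In the product $\rho_{a..i}\,\rho_i^+\rho_{i,i+1}$, the matrix $R_i^{-1}$ cancels the right boundary matrix of the first factor, and $L_i^{-1}$ cancels the left boundary matrix of the last. What remains is (6) for the longer interval:

$$\rho_{a..i}\,\rho_i^+\rho_{i,i+1}=\rho_{a..i+1}. \tag{11}$$

Induction proves (4).

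**Proof of Theorem 2.** The algorithm reports a bound only after checking that its estimate is $\lambda/2$-injective. Correctness of that bound follows from (3). Now suppose that the data are within $\delta$ of the reductions of a $\lambda$-injective state $\psi$.

*The product.* Put $F_1=\rho_{1,2}$ and $F_i=\rho_i^+\rho_{i,i+1}$ for $2\le i<N$. By (11), each consecutive product $F_a\cdots F_b$ equals $\rho_a^+\rho_{a..b+1}$, or $\rho_{1..b+1}$ if $a=1$. Its Hilbert–Schmidt norm, taken on the sites where it acts, is therefore at most $1/\lambda$.

Let $\sigma_i=\mathrm{tr}_{i+1}\sigma_{i,i+1}$. Set $f(t)=1/t$ for $t\ge\lambda/2$ and $f(t)=0$ otherwise. The algorithm forms

$$M=\tilde F_1\cdots\tilde F_{N-1},\qquad\tilde F_1=\sigma_{1,2},\qquad\tilde F_i=f(\sigma_i)\sigma_{i,i+1}.$$

This is a matrix product operator of bond dimension at most $d^2$.

The spectra of $\rho_i$ and $\sigma_i$ avoid $(\lambda/4,3\lambda/4)$, and outside that interval $f$ has Lipschitz constant at most $3/\lambda^2$. Such a bound carries over to Hermitian matrices in Hilbert–Schmidt norm, as one sees by taking matrix elements between their eigenbases. Thus $\|f(\sigma_i)-\rho_i^+\|_2\le3\delta/\lambda^2$, and

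$$\|\tilde F_i-F_i\|_2\le\frac{2\delta}\lambda+\frac{3\delta}{\lambda^2}\le\eta:=\frac{5\delta}{\lambda^2}.$$

Expand $M$ in the differences $\tilde F_i-F_i$. A term with $j$ differences contains at most $j+1$ runs of exact factors. The inequality $\|XY\|_2\le\|X\|_2\|Y\|_2$ remains true for overlapping supports when each norm is taken on the operator's own support, by Cauchy–Schwarz on the contracted indices. Hence

$$\big\|M-|\psi\rangle\langle\psi|\big\|_2\le\frac{(1+\eta/\lambda)^N-1}\lambda\le\frac{10N\delta}{\lambda^4}=\zeta:=\frac{\epsilon\lambda}{100N^2}. \tag{12}$$

*The vector.* Draw a basis string $x$ with probability $\|M|x\rangle\|^2/\|M\|_2^2$. This can be done site by site, by contracting the tensors of $M$. Let $\chi$ be the normalized MPS $M|x\rangle$. Its expected infidelity with $\psi$ is

$$\frac{\|(1-|\psi\rangle\langle\psi|)M\|_2^2}{\|M\|_2^2}\le4\zeta^2.$$

With probability at least $3/4$, therefore, $\|\chi-\psi\|\le6\zeta$ for a suitable phase of $\psi$.

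The Schmidt ranks of $\psi$ follow from the data through $D_i=\mathrm{rank}f(\sigma_i)/D_{i-1}$. Truncate $\chi$ to these ranks by successive singular value decompositions. The error of this procedure is at most $\sqrt{N-1}$ times the distance from $\chi$ to the closest vector with those ranks [22]. After normalization we obtain an MPS $\phi$ with

$$\|\phi-\psi\|\le\xi:=24\sqrt N\,\zeta=0.24\,\epsilon\lambda N^{-3/2}.$$

*The certificate.* The single-site reductions of $\phi$ are within $2\xi\le\lambda/2$ of those of $\psi$. The reduction at site $i$ thus has at least $D_{i-1}D_i$ eigenvalues of size $\lambda/2$ or more. The Schmidt ranks of $\phi$ are at most $D_i$, so there are no further nonzero eigenvalues, and $\phi$ is $\lambda/2$-injective.

Its parent Hamiltonian has $\Delta\ge\lambda^2/(8N)$. Each of its terms annihilates $\phi$, so $\mathrm{tr}[h_i\sigma_{i,i+1}]\le\xi^2+\delta$. The infidelity certified by (3) is therefore at most $8N^2(\xi^2+2\delta)/\lambda^2<\epsilon$. ∎

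### C. Perturbed tensors

**Proof of Theorem 3.** First suppose that all tensors are injective with condition number at most $\kappa$. The left boundary matrices obey

$$L_{i+1}^{\mathsf T}=\mathrm{tr}_{\mathrm{left}}\big[A_i^\dagger A_i(L_i\otimes1)\big].$$

The eigenvalues of $L_{i+1}$ therefore lie between $s_{\min}(A_i)^2\,\mathrm{tr}L_i$ and $\|A_i\|^2\,\mathrm{tr}L_i$. So every $L_i$, and likewise every $R_i$, is invertible with condition number at most $\kappa^2$. In particular, the bond dimensions are the Schmidt ranks.

By (6), $\rho_i$ has rank $D_{i-1}D_i\le D^2$, and its nonzero eigenvalues differ by a factor of at most $\kappa^6$. The state is thus $\lambda$-injective with $\lambda=D^{-2}\kappa^{-6}$.

It remains to bound $\kappa$ for the perturbed tensors. Condition on all but one column of a tensor. Since $d\ge D^2$, some unit vector is orthogonal to the fixed columns. Its inner product with the remaining column is a complex Gaussian of variance $\theta^2$, whose modulus is at most $t\theta$ with probability at most $t^2$.

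Take $t=\sqrt{p/(2N)}/D$. With probability at least $1-p/2$, every column of every tensor has distance at least $t\theta$ from the span of the other columns of that tensor. This implies $s_{\min}\ge t\theta/D$. By Markov's inequality for the squared Hilbert–Schmidt norm of the noise, with probability at least $1-p/2$ all tensors have norm at most $2D\sqrt{2Nd/p}$. Hence

$$\kappa\le\frac{4ND^3\sqrt d}{p\,\theta},$$

which proves (5). Theorem 2 gives the stated cost.

For the last assertion, fix the qudit dimension $d_0$ and $D\ge2$, and give all internal bonds dimension $D$. Use blocks whose lengths lie between $2\lceil\log_{d_0}D\rceil$ and twice that number. A block tensor is injective for some choice of its qudit tensors: its first half can copy the left bond index into the qudits, and its second half can copy the right index.

Some maximal minor $P$ of the block tensor is therefore a nonzero homogeneous polynomial, with integer coefficients and bounded degree $q$, in the entries of the qudit tensors. Distinct monomials in standard complex Gaussians are orthogonal. Considering only the terms of top degree in the noise gives $\mathbb E|P|^2\ge\theta^{2q}$.

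The Carbery–Wright inequality [23] states that a nonzero real polynomial $Q$ of degree $q'$ in Gaussian variables satisfies $\Pr[|Q|\le t\,\mathbb E|Q|]\le Cq't^{1/q'}$, with $C$ absolute. Apply it to $|P|^2$ in each block, and bound the tensor norms as before. With probability $1-p$, all block tensors then have polynomially bounded norm and an inverse-polynomially large maximal minor. So $\kappa\le\mathrm{poly}(N,1/\theta,1/p)$. ∎

**Proof of the Corollary.** Choose the canonical form in which each tensor is an isometry from its right bond to its left bond and physical site [2]. Then $\|A_i\|\le\|A_i\|_2\le\sqrt D$.

Raise every singular value of $A_i$ below $s=\epsilon/(4ND)$ to $s$. The change has Hilbert–Schmidt norm at most $sD$, so the state moves by at most $(1+sD)^N-1\le\epsilon/2$. Normalization at most doubles this distance. The new tensors have $\kappa\le\sqrt D/s$, and (8) with $w=1$ gives the gap. ∎

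### D. Hard instances

**Proof of Theorem 4.** We encode a Boolean circuit in a history state [24] whose reductions do not depend on the satisfying input.

*Equations.* Assign a spin $z_j=\pm1$ to each wire and add a reference spin $z_0$. A wire is true when its spin equals $z_0$. Impose the following equations:

- $z_a+z_c=0$ for a NOT gate from $a$ to $c$;
- $z_a+z_b-2z_c-z_e-z_0=0$ for an AND gate from $a,b$ to $c$, with a new spin $z_e$;
- $z_c-z_0=0$ for the output wire $c$.

Satisfying inputs correspond bijectively to pairs $\pm z$ of solutions. Each left side is even and has modulus at most six, so it vanishes exactly when it vanishes modulo five.

*A test.* Let the spins be $z_0,\dots,z_n$ and take $N=(n+2)k+1$. Site 1 holds a five-level *mask*, and site $(j+1)k+1$ holds spin $j$. A block of $k$ sites contains at most one of these stationary registers.

A head starts at site 1, carrying a five-level accumulator and a control qubit, and moves one site per step. For a solution $z$, the initial state is

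$$|\varphi_0\rangle=\frac1{\sqrt5}\sum_{r\in\mathbb Z_5}|r,r\rangle\otimes|+\rangle\otimes\frac{|z\rangle+|{-z}\rangle}{\sqrt2},$$

with the mask and accumulator written first.

The head makes one round trip along the chain for each equation. On its way out it adds the terms of that equation to the accumulator as it reaches the spins. It then makes a last trip to the right, flipping each spin conditioned on the control qubit. This takes $T=O(N^2)$ steps. Write $\varphi_t$ for the state of the registers after step $t$.

There are three kinds of checks. At time zero, the mask, accumulator and control must be in their prescribed state. After each round trip, the accumulator must equal the mask. At time $T$, the control must be $|+\rangle$. The inputs that pass all checks with certainty are spanned by the states $\varphi_0$ of the solutions.

*A local clock.* For each site, partition $\{0,\dots,T\}$ into the single times at which the head is present and the maximal intervals during which it is away. Give the site one orthogonal label for each part. The labels marking the head's presence also carry the accumulator and control. At time $t$, every site shows the label containing $t$. One step changes only the labels of two neighbouring sites.

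Penalize neighbouring labels that are disjoint. Each label tells us whether the head is to the right ($\to$), present ($\bullet$), or to the left ($\leftarrow$). An unpenalized configuration must have the form $\to\cdots\to\bullet\leftarrow\cdots\leftarrow$, and the head's label gives a time $t$. Moving outward from the head, each label meets the previous one and, by maximality, contains it. All labels therefore contain $t$. The unpenalized configurations are exactly the $T+1$ clock states $|t\rangle$.

The history state

$$|\psi_z\rangle=\frac1{\sqrt{T+1}}\sum_t|t\rangle|\varphi_t\rangle$$

is a sum of $20(T+1)$ product basis states, so it has bond dimension at most $D=20(T+1)$. We pad the sites with penalized levels to reach a common dimension $d\ge D^2$.

*The witness.* To the label penalties add the usual propagation projector for each step [24], and a penalty for failing each check at its time. All terms act on at most two neighbouring sites and preserve the span of the clock states. The energy on the orthogonal complement is at least one. On that span, the propagation terms are unitarily equivalent to half the Laplacian of a path, with gap $\Omega(T^{-2})$.

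We add the three kinds of checks in turn, using the following estimate. Let $X,Y\ge0$. Suppose that the nonzero eigenvalues of $X$ are at least $a$, and that those of the compression of $Y$ to $\ker X$ are at least $b$. Split a unit vector $v\perp\ker(X+Y)$, of energy $\mathcal E$, into $v_0\in\ker X$ and $v_1\perp\ker X$. Then

$$\sqrt a\,\|v_1\|\le\sqrt{\mathcal E},\qquad\sqrt b\,\|v_0\|\le\sqrt{\mathcal E}+\sqrt{\|Y\|}\,\|v_1\|.$$

Since $\|v_0\|+\|v_1\|\ge1$, we have $1/\mathcal E\le\mathrm{poly}(1/a,1/b,\|Y\|)$.

At each of our three stages, the compression is $1/(T+1)$ times an operator with integer spectrum. The total gap is therefore inverse polynomial. If the solution is unique up to sign, rescaling the terms gives a witness for $\psi_z$ of gap $N^{-c}$, computable from the circuit alone.

*The reductions.* Fix a block $W$ of $k$ sites. A cross term between times $t<t'$ survives the trace over the other sites only if the head stays in $W$ throughout $[t,t']$, since otherwise an outside label differs. In that case $\varphi_{t'}$ arises from $\varphi_t$ by a known unitary on registers in $W$. It thus suffices to compute, without knowing $z$, the reduction of each $\varphi_t$ to the registers then in $W$.

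During the round trips,

$$|\varphi_t\rangle=\frac1{\sqrt{10}}\sum_{r\in\mathbb Z_5}\sum_{s=\pm1}|r,r+su_t\rangle|+\rangle|sz\rangle,$$

where $u_t$ is the current partial sum of the equation at $z$. If $W$ excludes the mask, then whichever of the accumulator and a spin it contains are jointly maximally mixed. If $W$ contains the mask but not the head, the mask is maximally mixed. If it contains both, then $u_t=0$ and the reduction is the prescribed initial one.

During the last trip, the mask and accumulator are back in their initial state. The state for $z$ arises from the corresponding state for the all-plus string by flipping the spins with $z_j=-1$. We may choose the sign of $z$ so that no spin in $W$ is flipped. In every case the reduction is independent of $z$ and is computable in polynomial time.

*Conclusion.* Suppose the circuit has exactly one satisfying input. Compute the reductions and the witness, and run the algorithm of part (a). Sample its output MPS in the product basis. If the fidelity is at least $1/2$, then with probability at least $1/2$ the sample is a basis state occurring in $\psi_z$. Its clock and control values identify any flips, so it reveals $\pm z$. This solves satisfiability under the promise of uniqueness, which implies $\mathrm{NP}=\mathrm{RP}$ by the Valiant–Vazirani theorem [25].

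For part (b), given a circuit $C$, apply the construction to the circuit that accepts $(0,0\cdots0)$ and every $(1,y)$ with $C(y)=1$. Output $\psi_z$ for the first, known, solution. If $C$ is unsatisfiable, $\psi_z$ has a witness of gap $N^{-c}$. Otherwise a second solution gives an orthogonal history state with the same $k$-site reductions. ∎

## References

1. M. Fannes, B. Nachtergaele and R. F. Werner, Commun. Math. Phys. **144**, 443 (1992).
2. D. Pérez-García, F. Verstraete, M. M. Wolf and J. I. Cirac, Quantum Inf. Comput. **7**, 401 (2007).
3. M. Cramer *et al.*, Nat. Commun. **1**, 149 (2010); arXiv:1101.4366.
4. B. P. Lanyon *et al.*, Nat. Phys. **13**, 1158 (2017).
5. B. Nachtergaele, Commun. Math. Phys. **175**, 565 (1996).
6. C. Lancien and D. Pérez-García, Ann. Henri Poincaré **23**, 141 (2022).
7. D. Baruah, G. Styliaris, J. I. Cirac and R. Trivedi, arXiv:2605.25089.
8. O. Ekblad, E. Moreno-Nadales, E. B. Roon and J. H. Schenker, arXiv:2607.01446.
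9. T. Baumgratz, D. Gross, M. Cramer and M. B. Plenio, Phys. Rev. Lett. **111**, 020401 (2013).
10. M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé and A. Winter, arXiv:2312.07516.
11. W. Yu, F. Shi, G. Chiribella and Q. Zhao, arXiv:2604.05508.
12. M. Gupta, W. He and R. O'Donnell, arXiv:2506.11355.
13. D. A. Spielman and S.-H. Teng, J. ACM **51**, 385 (2004).
14. M. Jerrum and A. Sinclair, SIAM J. Comput. **18**, 1149 (1989).
15. N. Berger, C. Kenyon, E. Mossel and Y. Peres, Probab. Theory Relat. Fields **131**, 311 (2005).
16. A. Bluhm and Á. Capel, Rev. Math. Phys. **32**, 2050005 (2020).
17. P. Gondolf, S. O. Scalet, A. Ruiz-de-Alarcón, Á. M. Alhambra and Á. Capel, arXiv:2402.18500.
18. N. Schuch, J. I. Cirac and F. Verstraete, Phys. Rev. Lett. **100**, 250501 (2008).
19. A. Broadbent and A. B. Grilo, SIAM J. Comput. **51**, 1400 (2022).
20. S. Knabe, J. Stat. Phys. **52**, 627 (1988).
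21. D. Gosset and E. Mozgunov, J. Math. Phys. **57**, 091901 (2016).
22. I. V. Oseledets, SIAM J. Sci. Comput. **33**, 2295 (2011).
23. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
24. A. Yu. Kitaev, A. H. Shen and M. N. Vyalyi, *Classical and Quantum Computation* (AMS, 2002).
25. L. G. Valiant and V. V. Vazirani, Theor. Comput. Sci. **47**, 85 (1986).
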